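# A Short Proof of Connectivity Preservation and Exponential Convergence in Event-Triggered Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the two formation control theorems of Yi, Wei, Dimarogonas and Johansson. As in their work, the graph is undirected and connected, the formation is feasible, the initial edge tension is finite, and the triggering threshold decays exponentially. For single integrators, the tension is bounded by a multiple of its squared gradient. One estimate then gives connectivity preservation, exponential convergence and a positive minimum inter-event time, for a range of threshold decay rates twice as large as the original one. For double integrators, one energy gives connectivity preservation, exponential convergence and the absence of Zeno behavior for all positive gains and decay rates. A minimum inter-event time follows under an explicit restriction on the decay rate, and an example shows that some restriction is necessary.

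## 1. Introduction

Distributed formation control asks a group of agents to reach prescribed relative positions using information from their neighbors. Two practical constraints complicate the task: links have a finite range, and controls cannot be updated continuously.

The range constraint is usually handled with a potential that grows as a link approaches its breaking length, see, e.g., Ji and Egerstedt (2007), where the edge tension used below was introduced. Boskos and Dimarogonas (2015) showed that controllers of this kind tolerate sufficiently small additive inputs. These papers assume continuous feedback.

Event-triggered control addresses the second constraint by holding the input until an error reaches a threshold, see, e.g., Tabuada (2007) and Dimarogonas et al. (2012). Seyboth et al. (2013) used exponentially decaying thresholds for consensus. For any such rule one must exclude Zeno behavior, that is, an accumulation of events at a finite time.

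Yi et al. (2016) treated both constraints together, for single integrators in their Theorem 3.1 and for double integrators in their Theorem 4.1. Each proof uses one Lyapunov function for connectivity and another for convergence, and then estimates the derivative of the sampling error term by term through three auxiliary functions. The second proof also relies on a Riccati inequality. The problem is treated in the thesis of Yi (2017) as well, but our comparisons refer to the 2016 preprint.

In this paper, we prove each theorem with one Lyapunov function. The main observation is that the tension $\nu$ satisfies $\|\nabla\nu\|^2\ge4\beta_0\nu$ on its whole domain, for an explicit $\beta_0>0$. For single integrators the tension therefore decays, which gives connectivity and convergence at once. For double integrators, a change of velocity variable replaces the Riccati argument. One Lipschitz estimate handles the triggering times in both cases. No result of Yi et al. (2016) is used.

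The tools have known origins. The gradient inequality is of Polyak–Łojasiewicz type (Polyak, 1963), and deriving such inequalities from quadratic growth by Cauchy–Schwarz is standard, see Karimi et al. (2016). The closest general argument is that of Sontag (2021) for perturbed gradient flows on open sets. Related energy estimates appear in Sun et al. (2019) for local event-triggered stabilization of rigid formations, and in Yang et al. (2018) for connectivity preservation on trees. Our velocity variable is the usual sliding variable (Slotine and Li, 1991). The comparison of error growth with the threshold follows Seyboth et al. (2013) and Yi et al. (2016). Zhang et al. (2022) showed, for time-delay systems, that excluding Zeno behavior need not restrict the decay rate of the threshold.

Section 2 states the problem and proves two lemmas. Sections 3 and 4 treat single and double integrators. Section 5 gives an example, which the proofs do not need, and Section 6 concludes.

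**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Vectors $w_1,\dots,w_n\in\mathbb R^p$ are stacked into $w\in\mathbb R^{np}$, and $K$ is the orthogonal projection $(Kw)_i=w_i-\frac1n\sum_jw_j$. Constants in $O(\cdot)$ may depend on the parameters and the initial state, but not on time.

## 2. Preliminaries

### 2.1 Algebraic Graph Theory

Let $\mathcal G$ be an undirected connected graph with $n\ge2$ vertices, edge set $\mathcal E$ and neighbor sets $N_i$. Sums over $\mathcal E$ count each edge once. For weights $\omega_{ij}=\omega_{ji}$, define the weighted Laplacian on $\mathbb R^{np}$ by
$$(L_\omega w)_i=\sum_{j\in N_i}\omega_{ij}(w_i-w_j).$$
Then $L_\omega=KL_\omega=L_\omega K$ and $w^\top L_\omega w=\sum_{\mathcal E}\omega_{ij}\|w_i-w_j\|^2$.

Let $\lambda_2$ be the smallest positive eigenvalue of the Laplacian with unit weights. By connectedness, this Laplacian has the same kernel as $K$. Hence
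$$\sum_{\mathcal E}\|w_i-w_j\|^2\ge\lambda_2\|Kw\|^2.\tag{1}$$

### 2.2 Formation Control Problem

Agent $i$ has position $x_i\in\mathbb R^p$, the communication radius is $\Delta$, and $d_{ij}$ is the desired value of $x_i-x_j$ on the edge $(i,j)$. We make the same assumptions as Yi et al. (2016).

**Assumption 2.1.** There are $\tau_1,\dots,\tau_n\in\mathbb R^p$ with $\tau_i-\tau_j=d_{ij}$ on every edge. Moreover, on every edge,
$$\|x_i(0)-x_j(0)-d_{ij}\|<R_{ij}:=\Delta-\|d_{ij}\|.$$

Put
$$y=x-\tau,\qquad \delta=Ky,\qquad r_{ij}=\|y_i-y_j\|=\|x_i-x_j-d_{ij}\|,\qquad \beta_0=\frac{\lambda_2}{\max_{\mathcal E}R_{ij}}.$$
The agents *converge to the formation* if $r_{ij}(t)\to0$ on every edge. *Connectivity is preserved* if $\|x_i(t)-x_j(t)\|\le\Delta$ on every edge for all $t\ge0$.

The open set $\Omega=\{y: r_{ij}<R_{ij}\text{ on every edge}\}$ contains $y(0)$. On $\Omega$, define the tension and the weights by
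$$\nu=\sum_{\mathcal E}\frac{r_{ij}^2}{R_{ij}-r_{ij}},\qquad \omega_{ij}=\frac{2R_{ij}-r_{ij}}{(R_{ij}-r_{ij})^2}.$$
The derivative of an edge term with respect to $r_{ij}$ is $r_{ij}\omega_{ij}$. Thus $\nu$ is $C^1$ and $\nabla\nu=L_\omega y=L_\omega\delta$.

**Lemma 2.2.** *On $\Omega$,*
$$\beta_0\|\delta\|^2\le\nu\le\tfrac12\delta^\top\nabla\nu,\qquad L_\omega\ge2\beta_0K,\qquad r_{ij}^2\le\Delta\,\nu.\tag{2}$$
*On any subset of $\Omega$ where $\nu$ is bounded, $r_{ij}\le\bar r_{ij}$ for some constants $\bar r_{ij}<R_{ij}$. On such a set the weights are bounded, and $\|x_i-x_j\|\le\bar r_{ij}+\|d_{ij}\|<\Delta$ on every edge.*

**Proof.** On every edge,
$$\frac{\beta_0}{\lambda_2}\le\frac1{R_{ij}-r_{ij}}\le\frac{\omega_{ij}}2.$$
Multiply by $\|w_i-w_j\|^2$, sum over the edges and use (1). This gives $L_\omega\ge2\beta_0K$, and the choice $w=y$ gives the two bounds on $\nu$. The other claims follow from $r_{ij}^2\le\nu\,(R_{ij}-r_{ij})$: if $\nu\le\bar\nu$ with $\bar\nu>0$, take $\bar r_{ij}$ to be the positive root of $r^2=\bar\nu(R_{ij}-r)$. ∎

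### 2.3 Triggering Rule

Both controllers sample a signal $g=L_\omega w$, where $w$ is a linear function of the state. Fix $\alpha,\beta>0$. Agent $i$ holds the value $\hat g_i(t)=g_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$, where $t^i_1=0$ and
$$t^i_{k+1}=\inf\{t>t^i_k:\ \|g_i(t)-g_i(t^i_k)\|\ge\alpha e^{-\beta t}\},\tag{3}$$
with $\inf\emptyset=\infty$. The error $E=g-\hat g$ therefore satisfies
$$\|E_i(t)\|\le\alpha e^{-\beta t}.\tag{4}$$

Rule (3) is the one implemented by the algorithms of Yi et al. (2016). Their theorems instead trigger at the last time up to which (4) holds. Our estimates use only (4) and the fact that equality is reached just before each update, so they cover both conventions.

Between events, the state obeys an affine differential equation with constant coefficients. The solution is thus built event by event on a maximal interval $[0,T)$, where it is continuous and piecewise $C^1$. If $T<\infty$, then either $y(t)$ approaches the boundary of $\Omega$ or events accumulate at $T$.

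**Lemma 2.3.** *Let $0<\mu\le\beta$. Suppose that, on $[0,T)$, $\nu$ and $K\dot y$ are bounded and $\|Kw\|+\|K\dot w\|=O(e^{-\mu t})$. Then $T=\infty$ and there is no Zeno behavior. If $\mu=\beta$, the inter-event times have a positive lower bound.*

**Proof.** Each $r_{ij}$ is Lipschitz in time. By Lemma 2.2, it stays in a compact interval on which $\omega_{ij}$ is a smooth function of $r_{ij}$. So $L_\omega$ is bounded and Lipschitz in time, and $g$ is locally Lipschitz with
$$\|\dot g\|=\|\dot L_\omega Kw+L_\omega K\dot w\|\le Me^{-\mu t}$$
almost everywhere, for some constant $M$. If $t$ and $t+h$ are consecutive triggering times of agent $i$, then
$$\alpha e^{-\beta t}(1-\beta h)\le\alpha e^{-\beta(t+h)}=\|g_i(t+h)-g_i(t)\|\le Mhe^{-\mu t}.$$
Therefore
$$h\ge\frac{\alpha}{\alpha\beta+Me^{(\beta-\mu)t}}.\tag{5}$$
This excludes accumulation at a finite time, and the bound is independent of $t$ when $\mu=\beta$. Since $r_{ij}\le\bar r_{ij}<R_{ij}$, the boundary of $\Omega$ is not approached either. Hence $T=\infty$. ∎

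## 3. Connectivity-Preserving Formation Control: Single Integrators

In this section $w=y$, so that $g=\nabla\nu$. The closed loop is
$$\dot x_i=-\hat g_i,\qquad g_i=\sum_{j\in N_i}\omega_{ij}(x_i-x_j-d_{ij}).\tag{6}$$

**Theorem 3.1.** *Let $\mathcal G$ be undirected and connected, and let Assumption 2.1 hold. Let $\alpha>0$ and $0<\beta<2\beta_0$. Then the solution of (6) with triggering rule (3) exists for all $t\ge0$, and:*

*(i) connectivity is preserved;*

*(ii) $\|x_i(t)-x_j(t)-d_{ij}\|=O(e^{-\beta t})$ on every edge;*

*(iii) the inter-event times have a positive lower bound, so there is no Zeno behavior.*

**Proof.** By (2) and the Cauchy–Schwarz inequality, $4\nu^2\le\|\delta\|^2\|\nabla\nu\|^2\le\nu\|\nabla\nu\|^2/\beta_0$. Hence
$$\|\nabla\nu\|^2\ge4\beta_0\nu.\tag{7}$$
Choose $\gamma\in(\beta,2\beta_0)$ and put $\eta=1-\gamma/(2\beta_0)$. On $[0,T)$ we have $\dot y=-\nabla\nu+E$, so Young's inequality and (7) give
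$$\dot\nu=-\|\nabla\nu\|^2+E^\top\nabla\nu\le-(1-\eta)\|\nabla\nu\|^2+\frac{\|E\|^2}{4\eta}\le-2\gamma\nu+\frac{\|E\|^2}{4\eta}.$$
Multiplying by $e^{2\gamma t}$, integrating and using (4), we obtain
$$\nu(t)\le\Big(\nu(0)+\frac{n\alpha^2}{8\eta(\gamma-\beta)}\Big)e^{-2\beta t}.\tag{8}$$
By Lemma 2.2, (i) and (ii) hold on $[0,T)$, the weights are bounded, and $\delta=O(e^{-\beta t})$. Thus $\dot y=-L_\omega\delta+E=O(e^{-\beta t})$. Lemma 2.3 with $\mu=\beta$ gives $T=\infty$ and (iii). ∎

**Remark 3.2.** Theorem 3.1 of Yi et al. (2016) is the case $\beta<\beta_0$. Statements (ii) and (iii) also recover the convergence rate and the positive minimum inter-event time established in their proof.

## 4. Connectivity-Preserving Formation Control: Double Integrators

Now agent $i$ has velocity $q_i$, and $w=k_1y+k_2q$. The closed loop is
$$\dot x_i=q_i,\qquad\dot q_i=-\hat g_i-k_3q_i,\qquad g=L_\omega(k_1y+k_2q).\tag{9}$$
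For positive gains $k_1,k_2,k_3$, call $\gamma>0$ *admissible* if
$$\gamma k_2<k_1,\qquad 2\gamma<2\beta_0k_2+k_3,\qquad\gamma(k_3-\gamma)<2\beta_0(k_1-\gamma k_2).\tag{10}$$
Every sufficiently small $\gamma>0$ is admissible.

**Theorem 4.1.** *Let $\mathcal G$ be undirected and connected, and let Assumption 2.1 hold. Let $k_1,k_2,k_3,\alpha,\beta>0$, and let the initial velocities be arbitrary. Then the solution of (9) with triggering rule (3) exists for all $t\ge0$, and:*

*(i) connectivity is preserved;*

*(ii) all edge errors $x_i-x_j-d_{ij}$ and all velocities tend to zero exponentially;*

*(iii) there is no Zeno behavior.*

*If moreover $\beta<\gamma$ for some admissible $\gamma$, then the edge errors and relative velocities are $O(e^{-\beta t})$, and the inter-event times have a positive lower bound.*

**Proof.** Fix an admissible $\gamma$ and a number $\mu\in(0,\gamma)$ with $\mu\le\beta$. For the last assertion, take $\gamma>\beta$ and $\mu=\beta$. By (10), the constants $\kappa=k_1-\gamma k_2$ and $\eta=2\beta_0k_2+k_3-2\gamma$ are positive. Define
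$$s=Kq+\gamma\delta,\qquad U=\kappa\nu-\tfrac12\gamma(k_3-\gamma)\|\delta\|^2,\qquad W=U+\tfrac12\|s\|^2.$$
By (2) and (10),
$$\delta^\top\nabla U\ge2U,\qquad U\ge c\nu,\quad\text{where } c=\min\Big\{\kappa,\ \kappa-\frac{\gamma(k_3-\gamma)}{2\beta_0}\Big\}>0.$$
Since $g=\kappa\nabla\nu+k_2L_\omega s$, the equations (9) give
$$\dot\delta=s-\gamma\delta,\qquad\dot s=-\nabla U-k_2L_\omega s-(k_3-\gamma)s+KE.$$
Here $Ks=s$, and $U$ depends on $y$ only through $\delta$. The terms $s^\top\nabla U$ cancel in $\dot W$, leaving
$$\begin{aligned}\dot W&=-\gamma\,\delta^\top\nabla U-k_2s^\top L_\omega s-(k_3-\gamma)\|s\|^2+s^\top E\\&\le-2\gamma W-\eta\|s\|^2+s^\top E\ \le\ -2\gamma W+\frac{\|E\|^2}{4\eta}.\end{aligned}$$
Integrating as in (8), we get $W=O(e^{-2\mu t})$ on $[0,T)$, and hence $\nu=O(e^{-2\mu t})$.

By Lemma 2.2, connectivity is preserved, the weights are bounded, and $r_{ij}$, $\delta$ and $Kq=s-\gamma\delta$ are $O(e^{-\mu t})$. The same bound then holds for $Kw$, for $g=L_\omega Kw$, and for
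$$K\dot w=(k_1-k_2k_3)Kq+k_2(KE-g).$$
Lemma 2.3 gives $T=\infty$ and the claims about triggering times. Finally, $\dot q=-k_3q+O(e^{-\mu t})$, so $q\to0$ exponentially. ∎

**Remark 4.2.** Theorem 4.1 of Yi et al. (2016) is a special case of (i)–(iii). There the gains come from a positive definite matrix $P=\left[\begin{smallmatrix}k_0&k_1\\k_1&k_2\end{smallmatrix}\right]$ with positive entries that satisfies a Riccati inequality. As a quadratic form, that inequality reads
$$k_0ab+k_1b^2+2(a^2+b^2)\le\beta_1(k_1a+k_2b)^2\quad\text{for all }a,b\in\mathbb R,\tag{11}$$
where $0<\beta_1\le\beta_0$. They also require
$$k_4:=\tfrac12k_3\Big(k_2+\sqrt{k_1^2+k_2^2}\Big)<2,\qquad\beta<(2-k_4)\lambda_{\min}(P).\tag{12}$$

Beyond the statement of their theorem, their proof asserts the rate $\beta$ and a positive minimum inter-event time under (12). It uses the factor $\lambda_{\min}(P)$ at a step that requires $1/\lambda_{\max}(P)$, and Section 5 shows that both assertions can fail. With the corrected factor, the range becomes $\beta<\gamma_*:=(2-k_4)/\lambda_{\max}(P)$.

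Theorem 4.1 covers this whole range, because $\gamma_*$ is admissible. Indeed, (11) at $(0,1)$ gives $\beta_0k_2^2\ge k_1+2$, and at $(k_2,-k_1)$ it gives $k_0>2k_2/k_1$. Since $\lambda_{\max}(P)\ge k_0$ and $k_4\ge k_2k_3$,
$$k_1-\gamma_*k_2>\tfrac12k_1k_4\ge\tfrac12k_1k_2k_3.$$
Hence $\gamma_*<k_1/k_2<\beta_0k_2$ and $2\beta_0(k_1-\gamma_*k_2)>\beta_0k_1k_2k_3>\gamma_*k_3$. These inequalities imply (10).

## 5. An Example

This section shows that the last assertion of Theorem 4.1 cannot be extended to all parameters satisfying (11) and (12).

Take two agents on a line with $\Delta=1$ and $d_{12}=0$, so that $\beta_0=2$. Choose
$$\beta_1=2,\qquad P=\begin{bmatrix}64&4\\4&4\end{bmatrix},\qquad k_3=\tfrac15,\qquad\alpha=1,\qquad\beta=3.$$
Inequality (11) reduces to $2a^2+6b^2\le32a^2+32b^2$. Condition (12) holds because $k_4=\frac25(1+\sqrt2)<1$ and $P-3I$ is positive definite.

Write $z=x_1-x_2$ and $v=q_1-q_2$, and start at rest with $z(0)=\frac12$. Since $g_1=-g_2=4\omega_{12}(z+v)$, the agents trigger together, and
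$$\dot z=v,\qquad\dot v=-2\hat g_1-\tfrac15v=-8\omega_{12}(z+v)-\tfrac15v+2E_1,\qquad\omega_{12}\ge2.$$

The quantity $v+2z$ is initially positive, and $z\ge\frac12e^{-2t}$ as long as it is nonnegative. At a first zero of $v+2z$, its left derivative would be
$$\big(8\omega_{12}+\tfrac25-4\big)z+2E_1(t^-)\ge6e^{-2t}-2e^{-3t}>0,$$
which is impossible. Thus
$$z(t)\ge\tfrac12e^{-2t}\quad\text{for all }t\ge0,\tag{13}$$
and the convergence does not have rate $\beta=3$.

Suppose now that all inter-event times are at least $\xi>0$. By Theorem 4.1, $z$ and $v$ tend to zero, and so does $\hat g_1=g_1-E_1$. The jump of $\hat g_1$ at an event $t_k>0$ has size $e^{-3t_k}$, so
$$|\hat g_1(t)|\le\sum_{t_k>t}e^{-3t_k}\le\frac{e^{-3t}}{1-e^{-3\xi}}.$$
It follows that $z+v=(\hat g_1+E_1)/(4\omega_{12})=O(e^{-3t})$. Also, $v+z/5$ tends to zero and has derivative $-2\hat g_1$, so it is $O(e^{-3t})$ too. Subtracting gives $z=O(e^{-3t})$, which contradicts (13). The inter-event times therefore have infimum zero, although there is no Zeno behavior.

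## 6. Conclusions

Both theorems of Yi et al. (2016) follow from the tension inequalities (2), one energy estimate for each model, and the sampling bound (5). For single integrators, the argument allows every threshold decay rate $0<\beta<2\beta_0$. For double integrators, it allows all positive gains and decay rates, and it gives a positive minimum inter-event time when $\beta$ lies below an admissible rate.
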